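# A Short Proof of the Equilibrium Payoff of the Source Identification Game with Corrupted Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the game of Barni and Tondi in which a defender tests whether a sequence comes from a source known only through training data, while an attacker corrupts the training data and distorts the test sequence. Their main theorem gives the false negative error exponent at the equilibrium. Its proof uses a generalised Sanov theorem, Hausdorff convergence of attack regions and a regularity theory for transportation maps. We give a proof that needs none of these. An attack is written as a pair of joint distributions, each of which is rounded to a type without increasing its cost. The argument covers addition and replacement of training samples, and shows that targeted and non-targeted corruption have the same exponent. It also identifies the one degenerate case in which the original formula is false.

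## I. Introduction

Adversarial hypothesis testing asks how reliably two sources can be told apart when an opponent tampers with the data. Barni and Tondi formulated this question as a game, first for known sources [1] and then for sources learned from a training sequence [2], and related its outcome to optimal transport [3]. In [4] they let the attacker corrupt the training sequence too. Later work treats attackers active under both hypotheses [5], and the general theory is presented in [6].

The main result of [4], its Theorem 2, is a formula for the false negative exponent at the equilibrium. The difficult half is the lower bound on the error probability. There, training types are chosen first, and the whole set of test types that can be attacked successfully is shown to converge in the Hausdorff metric. This takes two regularity results for transportation maps, symmetry of the distortion, and a convergence claim left to the reader. An extension of Sanov's theorem, proved through Kuratowski limits, then gives the exponent.

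A lower bound, however, needs only *one* successful pair of types, and that pair need not be chosen before the attack. We round the attack itself and use whatever types appear as its marginals. No map has to be adapted to a prescribed marginal, and no sets have to converge. In this way we obtain:

1. the equilibrium of the game (Lemma 1 and Theorem 1, numbered as in [4]);
2. the payoff formula (Theorem 2), for all sources and all additive distortions. One value of the false positive exponent may have to be excluded, and we prove that the formula is false there. When leaving a symbol unchanged costs nothing, this can happen only for sources with disjoint supports;
3. the same formula for non-targeted corruption. This implies the equality of indistinguishability regions sketched in [4, Theorem 3], by means of a different attack from the one proposed there;
4. the limit of vanishing false positive exponent and the game with sample replacement (Theorems 3 and 4, corresponding to [4, Theorem 4 and Section VI]).

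The model, the optimal test and the formula are due to [4]. Lemma 1 is the argument of Hoeffding [7] and Gutman [8], adapted in [2], [4] and merely condensed here. Approximating a joint distribution by a type, and leaving the boundary of a constraint by convexity, are standard devices, familiar also from the related games [2], [3], [5]. Our contribution is to apply them to both parts of the attack at once, with free marginals, so that both appendices of [4] become unnecessary. No result of [1]–[6] is used.

Sections II and III fix the notation and the game. Section IV contains the main proof. Section V treats distinguishability, Section VI treats replacement, and Section VII concludes.

## II. Notation and definitions

Let $\mathcal X$ be a finite alphabet, $\mathcal P$ the set of probability mass functions (pmfs) on it, and $\mathcal P^n$ the set of types of sequences of length $n$. Logarithms are in base 2, and $\min\emptyset=-\log 0=+\infty$. We write $P\ll G$ if the support of $P$ is contained in that of $G$. A pmf $S$ on $\mathcal X^2$ has marginals $S_1,S_2$, and we put $\langle f,S\rangle=\sum_{i,j}f(i,j)S(i,j)$. The total variation distance is
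$$\mathrm{TV}(R,W)=\sum_a[W(a)-R(a)]^+=\tfrac12\|R-W\|_1 .$$

We use three textbook facts.

**(F1)** The divergence $\mathcal D(P\|G)$ is jointly convex, nonnegative, and zero exactly when $P=G$. As a function of $P$, it is continuous on $\{P\ll G\}$ and infinite elsewhere [9, Ch. 2].

**(F2)** The probability that $n$ independent samples from $G$ have type $P\in\mathcal P^n$ lies between $|\mathcal P^n|^{-1}2^{-n\mathcal D(P\|G)}$ and $2^{-n\mathcal D(P\|G)}$. Moreover, $|\mathcal P^n|<(n+1)^{|\mathcal X|}$ [10, Sec. 2.1].

**(F3)** $\mathrm{TV}(R,W)=\min\{\langle d_H,M\rangle: M_1=R,\ M_2=W\}$, where $d_H(i,j)=\mathbf 1\{i\neq j\}$ [11, Prop. 4.7].

We deal with two lengths, $n$ and $\ell=\gamma n$, where $\gamma>0$ is fixed. Put
$$\delta_n=\frac{|\mathcal X|}{n}\log\big[(n+1)(\ell+1)\big],$$
so that $\delta_n\to0$ and there are fewer than $2^{n\delta_n}$ pairs $(P,R)\in\mathcal P^n\times\mathcal P^\ell$. Draw independent sequences of these lengths from $G$ and $G'$, and let $E=\mathcal D(P\|G)+\gamma\mathcal D(R\|G')$. By (F2),
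$$2^{-n(E+\delta_n)}<\Pr\{\text{the types are }(P,R)\}\le 2^{-nE} \tag{1}$$
if $E$ is finite. Otherwise the probability is zero.

The generalised log-likelihood ratio is
$$h(V,W)=\mathcal D(V\|U)+\gamma\,\mathcal D(W\|U),\qquad U=\frac{V+\gamma W}{1+\gamma}. \tag{2}$$
By (F1), $h$ is convex and vanishes exactly when $V=W$. It is continuous, since in terms of entropies it equals $(1+\gamma)H(U)-H(V)-\gamma H(W)$. Expanding the logarithms gives, for every $G\in\mathcal P$,
$$\mathcal D(V\|G)+\gamma\mathcal D(W\|G)=h(V,W)+(1+\gamma)\mathcal D(U\|G)\ge h(V,W). \tag{3}$$

## III. The game with addition of corrupted training samples

### A. Structure of the game

Fix $c>0$, $\alpha\in[0,1)$, $L\ge0$ and $\lambda>0$, and let $m=cn$. As in [4], $n$ grows along values for which $m$ and $\alpha m$ are integers. Set
$$\ell=(1-\alpha)m,\qquad \gamma=(1-\alpha)c,\qquad \beta=\frac{\alpha}{1-\alpha}.$$

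Three independent memoryless sequences are drawn: a clean training sequence $\tau^\ell$ and a sequence $x^n$ from $P_X$, and a sequence $y^n$ from $P_Y$. The attacker (A) adds $\alpha m$ samples to $\tau^\ell$. The defender (D) sees the type $T$ of the result and the type $V$ of a test sequence. Under $H_0$ the test sequence is $x^n$. Under $H_1$ it is A's modification of $y^n$.

For $R\in\mathcal P^\ell$ and $T\in\mathcal P^m$, we write $R\rightsquigarrow T$ if A can turn the clean type $R$ into $T$. Here this means that $mT\ge\ell R$ entrywise.

### B. Defender's strategies

D chooses a set $\Lambda\subseteq\mathcal P^n\times\mathcal P^m$ and accepts $H_0$ when $(V,T)\in\Lambda$. The class $\mathcal S_D$ consists of the sets whose false positive probability satisfies $P_{fp}\le2^{-\lambda n}$ for every $P_X$ and every attack.

### C. Attacker's strategies

Let $P$ and $R$ be the types of $y^n$ and $\tau^\ell$. First, A chooses $T$ with $R\rightsquigarrow T$. The choice depends on $(P,R)$ in the *targeted* game, and on $R$ alone in the *non-targeted* game.

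Next, knowing $(P,T)$, A chooses the joint type $S$ of $y^n$ and its modification, subject to $S_1=P$ and $\langle d,S\rangle\le L$. Thus $V=S_2$ under $H_1$. The distortion $d:\mathcal X^2\to\mathbb R$ is arbitrary, except that A must always have a legal move: $\min_j d(i,j)\le L$ for every $i$.

### D. Payoff

For an attack $s$, let $P_{fn}(\Lambda,s)$ be the probability of accepting $H_0$ under $H_1$. D minimises it and A maximises it.

## IV. Asymptotic equilibrium and payoff

### A. Optimum defender's strategy

The test of [4] compares $V$ with every clean type that could have produced $T$:
$$g(V,T)=\min_{W\in\mathcal P^\ell:\ W\rightsquigarrow T}h(V,W),\qquad \Lambda^*=\{(V,T):g(V,T)\le\lambda-\delta_n\}.$$

**Lemma 1.** *In both versions of the game:*

1. *$\Lambda^*$ has $P_{fp}\le2^{-n(\lambda-2\delta_n)}$ for every $P_X$ and every attack;*
2. *$\Lambda^*\subseteq\Lambda$ for every $\Lambda\in\mathcal S_D$.*

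*Proof.* The true clean type $R$ satisfies $R\rightsquigarrow T$, so rejection implies $h(V,R)>\lambda-\delta_n$. By (1) and (3), each such pair $(V,R)$ has probability at most $2^{-n(\lambda-\delta_n)}$ under $H_0$. Summing over the pairs proves part 1.

Now let $(V,T)\in\Lambda^*$, and let $W$ attain $g(V,T)$. Take $P_X=U$ from (2), and an attack that outputs $T$ whenever the clean type is $W$. By (1), under $H_0$ the defender sees $(V,T)$ with probability greater than $2^{-n(h(V,W)+\delta_n)}\ge2^{-\lambda n}$. Hence no $\Lambda\in\mathcal S_D$ rejects this pair. ∎

### B. Optimum attacker's strategy and equilibrium point

Let $s^*$ be a best reply to $\Lambda^*$. One exists because A has finitely many strategies. In the targeted game, A can simply choose $T$ and $S$ to minimise $g(S_2,T)$, since this succeeds whenever any legal choice does.

**Theorem 1.** *In both versions of the game, for every $\Lambda\in\mathcal S_D$ and every attack $s$,*
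$$P_{fn}(\Lambda^*,s)\le P_{fn}(\Lambda,s),\qquad P_{fn}(\Lambda^*,s)\le P_{fn}(\Lambda^*,s^*).$$
*Thus the game is dominance solvable, with rationalizable equilibrium $(\Lambda^*,s^*)$.*

*Proof.* The first inequality follows from part 2 of Lemma 1. The second defines $s^*$. ∎

As in [4], the equilibrium is asymptotic: $\Lambda^*$ meets the false positive constraint in the sense of part 1 of Lemma 1. Its uniqueness is understood up to ties in the payoff.

### C. Payoff at the equilibrium

Let $\mathrm{EMD}(P,V)=\min\{\langle d,S\rangle:S_1=P,\ S_2=V\}$. For $\lambda\ge0$, define
$$\Gamma(R,\lambda)=\{P:\ \exists\,V,W\in\mathcal P\text{ with }\mathrm{EMD}(P,V)\le L,\ \mathrm{TV}(R,W)\le\beta,\ h(V,W)\le\lambda\},$$
$$\varepsilon(\lambda)=\min_{R\in\mathcal P}\Big[\gamma\,\mathcal D(R\|P_X)+\min_{P\in\Gamma(R,\lambda)}\mathcal D(P\|P_Y)\Big]. \tag{4}$$
These are the region and the exponent of [4, Theorem 2] (see Remark 1).

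Call a pair $\pi=(S,M)$ of pmfs on $\mathcal X^2$ a *plan* if
$$\langle d,S\rangle\le L,\qquad\langle d_H,M\rangle\le\beta,\qquad S_1\ll P_Y,\qquad M_1\ll P_X .$$
The constraints are linear, so the plans form a compact convex set $\mathcal K$. It is nonempty because A has a legal move and $M$ may be diagonal. The functions
$$J(\pi)=\mathcal D(S_1\|P_Y)+\gamma\mathcal D(M_1\|P_X),\qquad h(\pi)=h(S_2,M_2)$$
are finite and continuous on $\mathcal K$, and $h$ is convex. By (F3) and the definition of EMD, (4) reads
$$\varepsilon(\lambda)=\min\{J(\pi):\pi\in\mathcal K,\ h(\pi)\le\lambda\}. \tag{5}$$
The support conditions only discard points where the objective is infinite.

Put $\lambda_0=\min_{\mathcal K}h$. If some symbol $a$ has $P_X(a)P_Y(a)>0$ and $d(a,a)\le L$, then concentrating $S$ and $M$ on $(a,a)$ shows that $\lambda_0=0$. In that case the theorem below has no exception.

**Theorem 2.** *In both the targeted and the non-targeted game, for every $\lambda>0$ with $\lambda\ne\lambda_0$,*
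$$\lim_{n\to\infty}-\frac1n\log P_{fn}(\Lambda^*,s^*)=\varepsilon(\lambda). \tag{6}$$
*This exponent is zero if $P_Y\in\Gamma(P_X,\lambda)$, and positive otherwise. If $\lambda=\lambda_0>0$, then (6) is false: $P_{fn}(\Lambda^*,s^*)=0$ for all $n$, whereas $\varepsilon(\lambda)$ is finite.*

The proof uses two elementary observations.

**Lemma 2.** *Let $R,W\in\mathcal P^\ell$. There is a $T$ with $R\rightsquigarrow T$ and $W\rightsquigarrow T$ if and only if $\mathrm{TV}(R,W)\le\beta$.*

*Proof.* We need an integer vector of sum $m=\ell(1+\beta)$ that dominates the integer vector $\max(\ell R,\ell W)$. The latter has sum $\ell(1+\mathrm{TV}(R,W))$. ∎

**Lemma 3.** *Every plan is a limit of plans $\pi_n=(S^n,M^n)$ in which $S^n$ and $M^n$ are joint types with denominators $n$ and $\ell$, respectively.*

*Proof.* In the support of $S$, choose a cell on which $d$ is smallest. Round every other entry down to a multiple of $1/n$, and put the removed mass in that cell. The result is a joint type. The cost has not increased, the support has not grown, and the mass moved is less than $|\mathcal X|^2/n$. Do the same with $M$, $d_H$ and $\ell$. ∎

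*Proof of Theorem 2.* Write $p_n=P_{fn}(\Lambda^*,s^*)$.

*Upper bound.* Suppose that the pair of types $(P,R)$ has positive probability and leads to acceptance after A's choices $T$ and $S$. Then some $W\rightsquigarrow T$ satisfies $h(S_2,W)\le\lambda-\delta_n$. Since also $R\rightsquigarrow T$, Lemma 2 and (F3) give an $M$ with marginals $R,W$ such that $\pi=(S,M)$ is a plan. It has $h(\pi)<\lambda$. By (1) and (5), the pair $(P,R)$ has probability at most $2^{-nJ(\pi)}\le2^{-n\varepsilon(\lambda)}$. Summing over the pairs,
$$p_n\le2^{-n(\varepsilon(\lambda)-\delta_n)}. \tag{7}$$

If $\lambda\le\lambda_0$, no plan has $h(\pi)<\lambda$, so $p_n=0$. By (5), $\varepsilon(\lambda)$ is infinite for $\lambda<\lambda_0$ and finite for $\lambda=\lambda_0$. This settles both cases, and we now assume $\lambda>\lambda_0$.

*Lower bound.* Fix a plan $\pi$ with $h(\pi)<\lambda$, and take $\pi_n\to\pi$ from Lemma 3. For large $n$, continuity gives $h(\pi_n)\le\lambda-\delta_n$. By (F3) and Lemma 2, there is a $T_n$ with $M^n_1\rightsquigarrow T_n$ and $M^n_2\rightsquigarrow T_n$.

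Let A output $T_n$ when the clean type is $M^n_1$, apply $S^n$ when $y^n$ has type $S^n_1$, and make fixed legal moves otherwise. This attack is non-targeted, so it is available in both games. It succeeds when $(P,R)=(S^n_1,M^n_1)$, because
$$g(S^n_2,T_n)\le h(S^n_2,M^n_2)\le\lambda-\delta_n .$$
Since $s^*$ is a best reply, (1) gives $p_n\ge2^{-n(J(\pi_n)+\delta_n)}$. Therefore
$$\limsup_{n\to\infty}-\frac1n\log p_n\le J(\pi). \tag{8}$$

Let $\pi^*$ attain (5), and let $\pi^0$ attain $\lambda_0$. By convexity, the plan $(1-\theta)\pi^*+\theta\pi^0$ has $h<\lambda$ for $0<\theta\le1$. Apply (8) to it and let $\theta\to0$. The right side tends to $J(\pi^*)=\varepsilon(\lambda)$, which together with (7) proves (6).

Finally, the minimum (5) is zero exactly when some plan with $h(\pi)\le\lambda$ has $S_1=P_Y$ and $M_1=P_X$. This is the condition $P_Y\in\Gamma(P_X,\lambda)$. ∎

**Remark 1 (notation of [4]).** In [4] the constraint on $W$ is written $W=R+\beta(Q-Q')$ with $Q,Q'\in\mathcal P$. This implies $\mathrm{TV}(R,W)\le\beta$. Conversely, we obtain $\beta Q$ and $\beta Q'$ by adding the same nonnegative vector, of mass $\beta-\mathrm{TV}(R,W)$, to $[W-R]^+$ and $[R-W]^+$.

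The limiting regions in [4] are printed with weight $c$ in $h$, whereas the optimal test derived there has weight $\ell/n=(1-\alpha)c$. We use the latter in both places. The proof of Theorem 2 needs only continuity and convexity of $h$, so it works for either weight, used consistently.

**Remark 2 (the exception occurs).** Take $P_X=(1,0)$, $P_Y=(0,1)$, $d=d_H$, $L=\alpha=0$ and $c=1$. Then $\lambda_0=h(P_Y,P_X)=2$. At $\lambda=2$, formula (4) gives zero. Yet D always observes $g=2>\lambda-\delta_n$ under $H_1$, and never accepts.

## V. Source distinguishability

We now let the required false positive exponent tend to zero.

**Theorem 3.** *In both versions of the game,*
$$\lim_{\lambda\to0}\ \lim_{n\to\infty}-\frac1n\log P_{fn}(\Lambda^*,s^*)=\varepsilon(0).$$
*This limit is zero exactly when $P_Y$ belongs to*
$$\Gamma(P_X,0)=\{P:\ \exists\,V\text{ with }\mathrm{EMD}(P,V)\le L,\ \|V-P_X\|_1\le2\beta\}.$$

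*Proof.* For all sufficiently small $\lambda>0$, the inner limit is $\varepsilon(\lambda)$. If $\lambda_0>0$, both sides are infinite. Otherwise, as $\lambda\to0$, the minimisers in (5) accumulate at a plan $\pi$ with $h(\pi)=0$. Since $\varepsilon$ is nonincreasing,
$$\varepsilon(0)\le J(\pi)=\lim_{\lambda\to0}\varepsilon(\lambda)\le\varepsilon(0).$$
The last step of the proof of Theorem 2 also applies at $\lambda=0$, where $h(V,W)\le0$ means $V=W$. ∎

The two parameters introduced in [4] can be read from this region. The sources are distinguishable exactly when $L$ is below the *security margin*
$$\min\{\mathrm{EMD}(P_Y,V):\mathrm{TV}(V,P_X)\le\beta\}.$$
If the test sequence cannot be altered, they are indistinguishable exactly when $\beta\ge\mathrm{TV}(P_X,P_Y)$. The *blinding corruption level* is therefore
$$\alpha_b=\frac{\mathrm{TV}(P_X,P_Y)}{1+\mathrm{TV}(P_X,P_Y)}.$$

## VI. The game with replacement of training samples

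Suppose now that the clean sequence has length $m$, and that A may replace up to $\alpha m$ samples of its choice. The least number of replacements leading from type $R$ to type $T$ is $m\,\mathrm{TV}(R,T)$. Accordingly, set
$$\ell=m,\qquad\gamma=c,\qquad\beta=2\alpha,\qquad R\rightsquigarrow T\iff\mathrm{TV}(R,T)\le\alpha .$$
The region in [4] asks for a pmf within distance $\alpha$ of both $R$ and $W$. This is equivalent to $\mathrm{TV}(R,W)\le\beta$, by the triangle inequality in one direction and by taking the midpoint in the other.

**Theorem 4.** *With these definitions, Lemma 1 and Theorems 1–3 hold for the replacement game.*

*Proof.* The explicit form of $\rightsquigarrow$ was used only in Lemma 2, so it suffices to prove that lemma again. Necessity is the triangle inequality. For sufficiency, pass from $R$ to $W$ by at most $2\alpha m$ single replacements. Let $T$ be the type reached after $\alpha m$ of them, or $W$ if the process ends sooner. Then $T$ is within distance $\alpha$ of both $R$ and $W$. ∎

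In particular, the ultimate indistinguishability region has $4\alpha$ in place of $2\alpha/(1-\alpha)$, and $\alpha_b=\|P_X-P_Y\|_1/4$.

## VII. Conclusions

The equilibrium exponent is the minimum of a continuous function over a compact convex set of plans. Every successful attack determines a plan, and every plan strictly below the threshold rounds to a successful attack. These two facts replace the set convergence and transport regularity of the original proof. Because the rounded plan is fixed in advance, knowing the test sequence while corrupting the training data does not improve the attacker's exponent.
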